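\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cdiv}{\mathsf{C}}
\newcommand{\Ap}{\mathcal{A}_{+}}
\newcommand{\Am}{\mathcal{A}_{-}}
\newcommand{\Bm}{\mathcal{B}_{-}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\leak}[1]{\xrightarrow{\,#1\,}}

\title{A small leak is enough\\[4pt]
\large An elementary proof of the multi-way R\'enyi representation}
\author{Claude}
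\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why must an additive comparison of several distributions, if it respects data processing, be a mixture of R\'enyi-type divergences?
The known proofs answer through a separation theorem for preordered semirings and a classification of the homomorphisms of one such semiring.
This paper gives a short proof that uses neither.
The idea is to let the processing depend a little on which distribution is true.
Such a leak can be paid for with copies of one fixed experiment, so it raises a divergence by at most a constant times its size.
Once a leak is allowed, turning many copies of one experiment into many copies of another splits into separate transportation problems, one for each distribution, and the marriage theorem solves them.
The Hahn--Banach theorem then gives the representation on finite alphabets, and the same bound on leaks carries it to general sample spaces.
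Only textbook results are assumed.
\end{abstract}

\section{Introduction}

A statistical experiment with $W$ states is a list of $W$ distributions, one for each state.
A divergence measures how well the experiment distinguishes the states.
If it never grows under processing and adds over independent experiments, then it is a positive mixture of explicit atoms: multivariate R\'enyi divergences, their tropical limits, and pairwise relative entropies.
This is the representation theorem of~\cite{log}, proved earlier for two states in~\cite{mpst} and for finite alphabets in~\cite{bary}, and concurrently for general spaces in~\cite{cont}.

The hard step is to turn inequalities between atoms into an actual processing of one experiment into another.
A single kernel must then produce $W$ prescribed output distributions exactly.
For more than two states, all the proofs just cited obtain that kernel from Fritz's Vergleichsstellensatz~\cite{fritz}, directly or through the large-sample theorem of~\cite{ffht}.

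The proof given here relaxes the demand for a single kernel.
Each state gets its own kernel, and the kernels must agree up to a factor $e^{\lambda}$; we call $\lambda$ the leak.
Two facts about leaks do the work.
A leak of $\lambda$ raises any divergence by at most a constant times $\lambda$ (Lemma~\ref{lem:cost}).
And if no atom of one experiment exceeds the same atom of another by more than $\lambda$, then many copies of the first can be made from as many copies of the second with a leak of about $\lambda$ per copy (Proposition~\ref{prop:convert}).

Together these facts bound a difference of divergences by the largest difference of atoms, which is the hypothesis of the Hahn--Banach theorem.
Rounding the likelihood ratios of an experiment can be undone with a small leak, so general sample spaces need no further construction.
The result is the full representation (Theorem~\ref{thm:main}).
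Its complete proof is in Appendices~\ref{app:profile}--\ref{app:main}, and Section~\ref{sec:prior} compares it with the earlier ones.

\section{Setup}\label{sec:setup}

\subsection{Notation}

Fix $W\ge2$.
A tuple $\bpi=(\pi_1,\dots,\pi_W)$ of probability measures on a Polish space is \emph{bounded} if its components are mutually absolutely continuous with essentially bounded log-likelihood ratios.
It is \emph{finite} if the space is finite and all the probabilities are positive.
We identify each $\pi_k$ with its density against a measure $\nu$ that has the same null sets.
Products and Markov kernels act on each component, and both preserve boundedness.

A \emph{$W$-way DPI--additive divergence} is a map $D$ from bounded tuples to $[0,\infty)$ such that, for every Markov kernel $K$,
\[
D(K\bpi)\le D(\bpi),\qquad D(\bpi\otimes\bpi')=D(\bpi)+D(\bpi'),\qquad D(\pi,\dots,\pi)=0 .
\]

Write $e_1,\dots,e_W$ for the standard basis, $v_\star:=\max_k v_k$ for a vector $v$, and $x^+:=\max(x,0)$.
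Let $\Ap$ be the probability simplex in $\mathbb{R}^W$, let $S_k:=\{w\in\Ap:w_k=0\}$, and put
\[
\Bm^{(k)}:=\{t(e_k-w):t\ge0,\ w\in S_k\},\qquad \Am^{(k)}:=e_k+\Bm^{(k)} .
\]
Let $\Bm$ and $\Am$ be the unions of these cones over $k$, and let $U:=(\Ap\cup\Am)\setminus\{e_1,\dots,e_W\}$.
For $\sum_k\alpha_k=1$ put $\Cdiv_\alpha(\bpi):=-\log\int\prod_k\pi_k^{\alpha_k}\,d\nu$.
The \emph{atoms} are the relative entropies $D_1(\pi_k\|\pi_\ell)$ for $k\ne\ell$, together with
\[
D_\alpha(\bpi):=\frac{\Cdiv_\alpha(\bpi)}{1-\alpha_\star}\quad(\alpha\in U),
\qquad
D^T_\beta(\bpi):=\frac1{\beta_\star}\log\esssup\prod_k\pi_k^{\beta_k}\quad(\beta\in\Bm\setminus\{0\}).
\]

\subsection{Standard tools}\label{ssec:tools}

Besides the Hahn--Banach and Riesz--Markov theorems, the proof uses four facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \textbf{Hoeffding's inequality}~\cite{hoeffding}.
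A binomial variable with parameters $m$ and $3/4$ is at most $m/2$ with probability at most $e^{-m/8}$.

\item \textbf{Types and Pinsker's inequality}~\cite[Chapter~11]{ct}.
Words of length $n$ over a finite alphabet $\mathcal X$ have at most $(n+1)^{|\mathcal X|}$ empirical distributions, called types.
Every distribution is within $1/n$ of a type in the maximum norm.
Under $P^{\otimes n}$ the type $p$ has probability between $(n+1)^{-|\mathcal X|}e^{-nD_1(p\|P)}$ and $e^{-nD_1(p\|P)}$.
Also $D_1(p\|P)\ge2\|p-P\|_\infty^2$.

\item \textbf{Minimax}~\cite{sion}.
Let $V$ and $Z$ be nonempty convex subsets of Euclidean spaces, with $Z$ compact.
Let $g$ be continuous on $V\times Z$, affine in the first variable and convex in the second.
If $\min_z g(\alpha,z)\le0$ for each $\alpha\in V$, then a single $z$ has $g(\alpha,z)\le0$ for all $\alpha\in V$.

\item \textbf{The weighted marriage theorem}~\cite{gale}.
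Let $a$ and $b$ be nonnegative weights with equal totals on the two sides of a finite bipartite graph.
Suppose that whenever no edge joins a set $A$ on the first side to a set $B$ on the second, $a(A)\le b(B^c)$, or equivalently $b(B)\le a(A^c)$.
Then $a$ and $b$ are the marginals of a nonnegative function supported on the edges.
\end{enumerate}

\section{The atom space: one formula for all the strata}\label{sec:profile}

Every atom is a normalized cumulant generating function.
For a bounded random variable $X$ put $M_t(X):=t^{-1}\log\E e^{tX}$, with $M_0(X):=\E X$ and $M_\infty(X):=\esssup X$.
The set
\[
\Omega:=\Big\{(k,w,t):\ 1\le k\le W,\ \ w\in S_k,\ \ -\frac1{1+w_\star}\le t\le\infty\Big\}
\]
is closed in $\{1,\dots,W\}\times\Ap\times[-1,\infty]$, hence compact and metrizable.
The \emph{profile} of a bounded tuple is the function on $\Omega$ given by
\[
\Psi_{\bpi}(k,w,t):=M_t\Big(\sum_\ell w_\ell\log\frac{\pi_k(x)}{\pi_\ell(x)}\Big),\qquad x\sim\pi_k .
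\]

\begin{lemma}[The profile lists the atoms]\label{lem:profile}
The profile is continuous on $\Omega$, it satisfies $\Psi_{\bpi\otimes\bpi'}=\Psi_{\bpi}+\Psi_{\bpi'}$, and
\[
\Psi_{\bpi}(k,w,t)=
\begin{cases}
D_{e_k+t(e_k-w)}(\bpi) & \text{if } t\notin\{0,\infty\},\\
\sum_{\ell}w_\ell\,D_1(\pi_k\|\pi_\ell) & \text{if } t=0,\\
D^T_{e_k-w}(\bpi) & \text{if } t=\infty.
\end{cases}
\]
The exponents that occur in the first case are exactly the points of $U$.
\end{lemma}

The proof is in Appendix~\ref{app:profile}.
An atom may be listed more than once, which does no harm.

\section{Processing with a leak}\label{sec:leak}

For bounded tuples $\bP,\bQ$ and $\lambda\ge0$, write $\bP\leak{\lambda}\bQ$ if there are Markov kernels $T_1,\dots,T_W$ with
\[
T_kP_k=Q_k\qquad\text{and}\qquad T_k(\cdot|x)\le e^{\lambda}\,T_\ell(\cdot|x)\qquad\text{for all }k,\ell,x .
\]
The case $\lambda=0$ is ordinary data processing.

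\subsection{The cost of a leak}

Let $\brho$ be the tuple on $\{1,\dots,W\}$ in which $\rho_k$ gives mass $3/4$ to $k$ and spreads the rest evenly.

\begin{lemma}[A leak has linear cost]\label{lem:cost}
If $\bP\leak{\lambda}\bQ$, then a single kernel maps $\bP\otimes\brho^{\otimes m}$ to $\bQ$ for every integer $m\ge8\lambda+12$.
Moreover, every $W$-way DPI--additive divergence satisfies
\[
D(\bQ)\le D(\bP)+8\lambda\,D(\brho).
\]
\end{lemma}

The copies of $\brho$ supply a guess of the state, and the rare wrong guesses are compensated exactly by inverting a matrix close to the identity.

\subsection{Conversion with a small leak}

\begin{proposition}[The atoms bound the leak]\label{prop:convert}
Let $\bP,\bQ$ be finite tuples and let $\lambda\ge0$ satisfy $D_\alpha(\bQ)\le D_\alpha(\bP)+\lambda$ for every $\alpha\in U$.
Then for every $\lambda'>\lambda$ and all sufficiently large $n$,
\[
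\bP^{\otimes n}\leak{n\lambda'}\bQ^{\otimes n}.
\]
\end{proposition}

The kernels send types to types.
For distributions $p$ and $q$ on the alphabets $\mathcal X$ of $\bP$ and $\mathcal Y$ of $\bQ$, put
\[
I_j(p):=D_1(p\|P_j),\qquad J_j(q):=D_1(q\|Q_j),\qquad d_j:=J_j(q)-I_j(p),\qquad h:=\max_j d_j^+ .
\]
In state $k$ the types $p$ and $q$ have probabilities about $e^{-nI_k(p)}$ and $e^{-nJ_k(q)}$.
A kernel that serves state $k$ can therefore send $p$ to $q$ with probability at most about $e^{-nd_k^+}$, while the limit for a kernel that serves every state is about $e^{-nh}$.
Call the pair $(p,q)$ \emph{$k$-matched} if these limits differ by no more than the leak, that is, if
\[
h(p,q)\le d_k^+(p,q)+\lambda .
\]
The hypothesis on the atoms gives each distribution a matched partner that is at least as likely on the exponential scale.

\begin{lemma}[Partners]\label{lem:partners}
Under the hypothesis of Proposition~\ref{prop:convert}, for each $k$:
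\begin{enumerate}[label=(\alph*)]
\item every $p$ belongs to a $k$-matched pair $(p,q)$ with $J_k(q)\le I_k(p)$;
\item every $q$ belongs to a $k$-matched pair $(p,q)$ with $I_k(p)\le J_k(q)$.
\end{enumerate}
\end{lemma}

Part (a) comes from the simplex and part (b) from the cone at $e_k$.
The two regions of exponents thus supply the marriage condition on the two sides of one bipartite graph.
The proofs for this section are in Appendix~\ref{app:leak}.

\section{The representation theorem}\label{sec:main}

The following is Theorem~6.1 of~\cite{log}, numbered 5.1 in the version cited by~\cite{cont}.

\begin{theorem}[$W$-way representation]\label{thm:main}
For every $W$-way DPI--additive divergence $D$ there are finite Borel measures $m^D$ on $U$ and $m^T$ on $\Bm\setminus\{0\}$, and constants $c_{k\ell}\ge0$, such that every bounded tuple satisfies
\begin{equation}\label{eq:main}
D(\bpi)=\int_U D_\alpha(\bpi)\,dm^D(\alpha)+\int_{\Bm\setminus\{0\}}D^T_\beta(\bpi)\,dm^T(\beta)+\sum_{k\ne\ell}c_{k\ell}\,D_1(\pi_k\|\pi_\ell).
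\end{equation}
If $D$ is invariant under permutations of the components, then both measures can be taken invariant under permutations of the coordinates, and all the $c_{k\ell}$ can be taken equal.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
It starts from the inequality
\begin{equation}\label{eq:compare}
D(\bQ)-D(\bP)\le 8D(\brho)\,\max_\Omega\,(\Psi_{\bQ}-\Psi_{\bP})^+
\end{equation}
for finite tuples, which combines Lemma~\ref{lem:cost} with Proposition~\ref{prop:convert}.

\section{Relation to prior work}\label{sec:prior}

\subsection{The earlier proofs}

For two states, Mu, Pomatto, Strack and Tamuz~\cite{mpst} characterize large-sample dominance by large deviations, and then derive the representation by extending a positive functional and applying the Riesz--Markov theorem.
The later proofs, including this one, keep that last step.

For more states, Farooq, Fritz, Haapasalo and Tomamichel~\cite[Theorem~19]{ffht} prove a large-sample theorem by applying the Vergleichsstellensatz~\cite[Theorem~8.6]{fritz} to a semiring of matrices, whose monotone homomorphisms and derivations they classify.
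Haapasalo deduces the representation on finite alphabets~\cite[Theorem~7 and Example~9]{bary}, and treats standard Borel spaces with a larger semiring~\cite[Theorem~12]{cont}.
The introduction of~\cite{cont} notes that the large-deviation methods of the two-state case do not extend readily.
Balsubramani~\cite{log} takes the large-sample theorem as an input.
That proof adds a compactification of $U$ with an analysis of its boundary, and a two-sided approximation of general tuples through triangulations.

\subsection{Borrowed ingredients}

The matrix inversion in Lemma~\ref{lem:cost} comes from~\cite[Lemma~12]{ffht}, which treats a trivial source $\bP$; see also~\cite[Lemma~4]{cont}.
Here it is applied at each input $x$, with a count of the copies used.
The condition defining a leak is differential privacy with respect to the state, and simulating a private mechanism from a noisy report of its secret is an established technique~\cite{kov}.

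The term profile and the directions $e_k-w$ are from~\cite{log}, which also records the classical Gibbs identity~\eqref{eq:gibbs}.
Generating functions of log-likelihood ratios for several states appear in~\cite[Appendix~K]{mpst}, and the family $M_t$ with its endpoints appears in~\cite{mas}.
Mapping types to types is a standard device in simulation problems; see for example~\cite{yutan}.

\subsection{The contribution of this paper}

Theorem~\ref{thm:main} and Corollary~\ref{cor:large} below are known results.
What is new, to our knowledge, is the route through Proposition~\ref{prop:convert}, in which a leak separates the states and each state is then handled by a coupling.
Lemma~\ref{lem:partners} and that coupling replace both the Vergleichsstellensatz and the classification.
Because the resulting bounds are quantitative, the functional analysis and the passage to general spaces become shorter too.

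\section{Discussion}\label{sec:discussion}

The proof needs no input beyond Section~\ref{ssec:tools}.
It does not even use that the atoms satisfy data processing.
That fact belongs to the converse of Theorem~\ref{thm:main}, which, like uniqueness of the measures, is a separate statement in~\cite{log} and is not treated here.

The large-sample theorem of~\cite{ffht} is not needed for the representation, but it follows from the same lemmas (Appendix~\ref{app:large}).

\begin{corollary}[Dominance in large samples]\label{cor:large}
If $\bP,\bQ$ are finite tuples and every atom is strictly larger at $\bP$ than at $\bQ$, then for all sufficiently large $M$ a single kernel maps $\bP^{\otimes M}$ to $\bQ^{\otimes M}$.
\end{corollary}

\section{Summary}

Differences of atoms bound the leak needed for a conversion, and the leak bounds the difference of any divergence.
The table compares the two proofs step by step.

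\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.2\linewidth}p{0.39\linewidth}p{0.34\linewidth}@{}}
\toprule
& \textbf{Proof in~\cite{log}} & \textbf{Proof here}\\
\midrule
Conversion & cited from~\cite{ffht}, which rests on~\cite{fritz} & proved by minimax and marriage\\
Compact index set & closure of an embedding of $U$ & closed parameter range of one formula\\
Linear functional & order unit, rational span, closure, extension & one extension, from~\eqref{eq:compare}\\
General spaces & coarser and finer tuples from triangulations & one rounding and Lemma~\ref{lem:cost}\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Proof for Section~\ref{sec:profile}}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
For bounded $X$, the map $t\mapsto M_t(X)$ is continuous on $[-1,\infty]$.
At $0$ this is because $\log\E e^{tX}$ has derivative $\E X$, and at $\infty$ because the $L^t$ norms of $e^X$ tend to its $L^\infty$ norm.
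Each $M_t$ is monotone and commutes with adding constants, so
\begin{equation}\label{eq:lip}
|M_t(X)-M_t(Y)|\le\|X-Y\|_\infty .
\end{equation}
The variable $\sum_\ell w_\ell\log(\pi_k/\pi_\ell)$ depends continuously on $w$ in $L^\infty$, so the profile is jointly continuous.
It is additive because $M_t$ adds over independent sums.

The cases $t=0$ and $t=\infty$ hold by definition.
For other $t$ let $\alpha:=e_k+t(e_k-w)$, so that $\Psi_{\bpi}(k,w,t)=-\Cdiv_\alpha(\bpi)/t$.
The lower bound on $t$ in $\Omega$ says that $\alpha_\star=\alpha_k=1+t$.
Hence $\alpha\in U$ and the value is $D_\alpha(\bpi)$.
Conversely, any $\alpha\in U$ arises by choosing $k$ with $\alpha_k=\alpha_\star$, $t=\alpha_k-1$, and $w_\ell=-\alpha_\ell/t$ for $\ell\ne k$.
\end{proof}

\section{Proofs for Section~\ref{sec:leak}}\label{app:leak}

\subsection{Paying for a leak}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
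Guess the state to be the most frequent symbol in the $m$ samples from $\brho$, breaking ties by a fixed rule.
Let $G_{kr}$ be the probability of guessing $r$ in state $k$.
By (T1) the guess is wrong with probability at most $e^{-m/8}\le e^{-\lambda}/4$.
So $\|G-\mathrm{Id}\|\le e^{-\lambda}/2$, where the norm is the largest absolute row sum, and the Neumann series gives $\|G^{-1}-\mathrm{Id}\|\le e^{-\lambda}$.
Define
\[
K(\cdot|x,r):=\sum_j(G^{-1})_{rj}\,T_j(\cdot|x).
\]
This has total mass one, because the rows of $G$, and hence those of $G^{-1}$, sum to one.
It is nonnegative, because $T_j\le e^\lambda T_r$ gives
\[
K(\cdot|x,r)\ge\big(1-e^\lambda\|G^{-1}-\mathrm{Id}\|\big)\,T_r(\cdot|x)\ge0 .
\]
In state $k$ the guess is independent of $x\sim P_k$, and $\sum_rG_{kr}K(\cdot|x,r)=T_k(\cdot|x)$.
Applying $K$ to $x$ and the guess therefore produces $Q_k$.

Taking products of the kernels gives $\bP^{\otimes n}\leak{n\lambda}\bQ^{\otimes n}$ for every $n$.
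By the first part and the axioms, $nD(\bQ)\le nD(\bP)+(8n\lambda+13)D(\brho)$.
Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Finding partners}

\begin{proof}[Proof of Lemma~\ref{lem:partners}]
If $\sum_j\alpha_j=1$ and $p_\alpha$ is the distribution proportional to $\prod_jP_j^{\alpha_j}$, then expanding the logarithms gives
\begin{equation}\label{eq:gibbs}
\sum_j\alpha_jI_j(p)=D_1(p\|p_\alpha)+\Cdiv_\alpha(\bP).
\end{equation}
Whatever the signs of the $\alpha_j$, the left side is therefore convex in $p$ with minimum $\Cdiv_\alpha(\bP)$.
The same holds for $J$ and $\bQ$.
So the continuous function
\[
g(\alpha,p,q):=\sum_j\alpha_j\,d_j(p,q)-\lambda(1-\alpha_k)
\]
is affine in $\alpha$, concave in $p$ and convex in $q$, and for all $p$ and $q$,
\[
\min_{q'}g(\alpha,p,q')\ \le\ \Cdiv_\alpha(\bQ)-\Cdiv_\alpha(\bP)-\lambda(1-\alpha_k)\ \le\ \max_{p'}g(\alpha,p',q).
\]
Multiply the hypothesis by $1-\alpha_\star$.
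On $\Ap$ we have $0\le1-\alpha_\star\le1-\alpha_k$, so the middle term is at most $0$.
On $\Am^{(k)}$ we have $1-\alpha_\star=1-\alpha_k\le0$, so it is at least $0$.
Both statements include the vertices, where $\Cdiv_\alpha=0$.

(a) Given $p$, (T3) provides $q$ with $g\le0$ for all $\alpha\in\Ap$.
Taking $\alpha=e_k$ gives $d_k\le0$, and taking $\alpha=e_j$ gives $d_j\le\lambda$ for $j\ne k$.
Thus $h\le\lambda$.

(b) Given $q$, (T3) applied to $-g$ provides $p$ with $g\ge0$ for all $\alpha\in\Am^{(k)}$.
Taking $\alpha=e_k+t(e_k-e_j)$ with $j\ne k$ gives $d_k+t(d_k-d_j+\lambda)\ge0$ for every $t\ge0$.
Thus $d_k\ge0$ and $d_j\le d_k+\lambda$, so $h\le d_k+\lambda$.
\end{proof}

\subsection{Coupling the types}

\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Let $\eps:=(\lambda'-\lambda)/3$, and call $(p,q)$ a \emph{$k$-edge} if $h\le d_k^++\lambda+\eps$.
Distances are in the maximum norm.
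The functions $I_j$ and $J_j$ are uniformly continuous.
So we can fix $0<\delta<\min(1,\eps)$ such that, for every $k$, moving each member of a $k$-matched pair by at most $2\delta$ gives a $k$-edge.

Put $N:=(n+1)^{|\mathcal X|+|\mathcal Y|}$.
Take $n\ge1/\delta$ so large that a move of at most $1/n$ changes no $I_j$ or $J_j$ by more than $\delta^3$, and that
\[
2N^2\le e^{n\delta^3}\le e^{n\eps}.
\]
Let $a_k$ and $b_k$ be the laws of the type under $P_k^{\otimes n}$ and $Q_k^{\otimes n}$.
By (T2) there are at most $N$ types on each side, and
\[
N^{-1}e^{-nI_k(p)}\le a_k(p)\le e^{-nI_k(p)},\qquad N^{-1}e^{-nJ_k(q)}\le b_k(q)\le e^{-nJ_k(q)} .
\]

\emph{A part common to all states.}
For types $p,q$ let $F(p,q):=e^{-n(h(p,q)+\eps)}$.
Fix $k$.
Since $h\ge0$ and $h\ge d_k$,
\[
F(p,q)\le\frac1{2N},\qquad a_k(p)F(p,q)\le e^{-nJ_k(q)-n\eps}\le\frac{b_k(q)}{2N}.
\]
Sending $p$ to $q$ with probability $F(p,q)$ thus leaves the supplies and demands
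\[
a'(p):=a_k(p)-\sum_qa_k(p)F(p,q),\qquad b'(q):=b_k(q)-\sum_pa_k(p)F(p,q),
\]
which have equal totals and satisfy $a_k/2\le a'\le a_k$ and $b_k/2\le b'\le b_k$.

\emph{The remainder can be moved along $k$-edges.}
We check (T4) for $a'$ and $b'$.
Let $A$ and $B$ be sets of types on $\mathcal X$ and $\mathcal Y$ with no $k$-edge between them.
We may assume that both are nonempty.
Lemma~\ref{lem:partners}(a) at $p=P_k$ forces $q=Q_k$, so $(P_k,Q_k)$ is $k$-matched.
Hence either all of $A$ is farther than $2\delta$ from $P_k$, or all of $B$ is farther than $2\delta$ from $Q_k$.

In the first case let $p$ minimize $I_k$ on $A$ and put $r:=I_k(p)$.
Then $a_k(A)\le Ne^{-nr}$, and $r\ge8\delta^2$ by Pinsker's inequality.
Take the partner $q$ of $p$ from Lemma~\ref{lem:partners}(a), and a type $\tilde q$ within $1/n$ of $(1-\delta)q+\delta Q_k$.
As $\tilde q$ is within $2\delta$ of $q$, the pair $(p,\tilde q)$ is a $k$-edge, so $\tilde q\notin B$.
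Convexity of $J_k$ gives $J_k(\tilde q)\le(1-\delta)r+\delta^3\le r-\delta^3$.
Therefore
\[
b'(B^c)\ \ge\ \frac{b_k(\tilde q)}2\ \ge\ \frac{e^{n\delta^3}}{2N}\,e^{-nr}\ \ge\ Ne^{-nr}\ \ge\ a'(A).
\]
In the second case the same argument, with the two sides exchanged and Lemma~\ref{lem:partners}(b) in place of (a), gives $a'(A^c)\ge b'(B)$.
By (T4) there is a function $\gamma_k\ge0$, supported on the $k$-edges, with marginals $a'$ and $b'$.

\emph{The kernels.}
Put $T_k(q|p):=F(p,q)+\gamma_k(p,q)/a_k(p)$.
By the definition of $a'$ and $b'$, this is a Markov kernel with $T_ka_k=b_k$.
On a $k$-edge,
\[
\frac{\gamma_k(p,q)}{a_k(p)}\le\min\Big(1,\frac{b_k(q)}{a_k(p)}\Big)\le Ne^{-nd_k^+}\le Ne^{n(\lambda+2\eps)}F(p,q),
\]
and elsewhere $\gamma_k=0$.
Since $2N\le e^{n\eps}$, it follows that $F\le T_k\le e^{n\lambda'}F$.
As $F$ does not depend on $k$, we have $T_k\le e^{n\lambda'}T_\ell$ for all $k$ and $\ell$.

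Finally, take the type of the input word, apply $T_k$, and output a uniformly random word of the resulting type.
This maps $P_k^{\otimes n}$ to $Q_k^{\otimes n}$, because words of the same type are equally likely.
The first and last steps do not depend on $k$, so the bound between the kernels persists.
\end{proof}

\section{Proof for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa:=8D(\brho)$, and define the sublinear functional $s(f):=\kappa\max_\Omega f^+$ on $C(\Omega)$.

\emph{Finite tuples.}
For finite $\bP$ and $\bQ$, Lemma~\ref{lem:profile} shows that Proposition~\ref{prop:convert} applies with $\lambda=\max_\Omega(\Psi_{\bQ}-\Psi_{\bP})^+$.
Lemma~\ref{lem:cost} and additivity then give $D(\bQ)\le D(\bP)+\kappa\lambda'$ for every $\lambda'>\lambda$, which proves~\eqref{eq:compare}.
Consequently, for finite tuples $\bP^{(1)},\dots,\bP^{(r)}$ and real numbers $u_1,\dots,u_r$,
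\begin{equation}\label{eq:span}
\sum_iu_i\,D(\bP^{(i)})\le s\Big(\sum_iu_i\,\Psi_{\bP^{(i)}}\Big).
\end{equation}
For integer coefficients this is~\eqref{eq:compare}, with the positive terms collected in one tensor product and the negative terms in another; an empty product is the one-letter tuple.
Rational coefficients follow by scaling, and real ones by continuity.

Applied to $u$ and $-u$, inequality~\eqref{eq:span} shows that $\Psi_{\bP}\mapsto D(\bP)$ extends to a well-defined linear functional $L\le s$ on the span of the profiles of finite tuples.
The Hahn--Banach theorem extends $L$ to $C(\Omega)$ with $L\le s$.
If $f\le0$ then $L(f)\le s(f)=0$, so $L$ is positive.
The Riesz--Markov theorem gives a Borel measure $\mu$ on $\Omega$, of mass $L(1)\le\kappa$, with $D(\bP)=\int\Psi_{\bP}\,d\mu$ for every finite $\bP$.

\emph{Bounded tuples.}
Let $\bpi$ be bounded and let $\eps>0$.
Up to a null set, partition the space into finitely many Borel cells of positive probability, on each of which every $\log(\pi_k/\pi_\ell)$ varies by at most $\eps$.
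Let $\bP$ be the finite tuple of cell probabilities.
For a cell $c$, the ratio $P_k(c)/P_\ell(c)$ is the $\pi_\ell$-average of $\pi_k/\pi_\ell$ over $c$, so
\[
\Big|\log\frac{\pi_k(x)}{\pi_\ell(x)}-\log\frac{P_k(c)}{P_\ell(c)}\Big|\le\eps\qquad(x\in c).
\]
By~\eqref{eq:lip} this gives $|\Psi_{\bpi}-\Psi_{\bP}|\le\eps$ on $\Omega$.
It also shows that the conditional laws $T_k(\cdot|c):=\pi_k(\cdot\,|\,c)$ witness $\bP\leak{\eps}\bpi$.
Data processing and Lemma~\ref{lem:cost} now give $D(\bP)\le D(\bpi)\le D(\bP)+\kappa\eps$.
Hence $|D(\bpi)-\int\Psi_{\bpi}\,d\mu|\le2\kappa\eps$ for every $\eps>0$, and $D(\bpi)=\int\Psi_{\bpi}\,d\mu$.

\emph{The three terms.}
Let $m^D$ be the image of $\mu$ restricted to $\{t\ne0,\infty\}$ under $(k,w,t)\mapsto e_k+t(e_k-w)$.
Let $m^T$ be the image of $\mu$ restricted to $\{t=\infty\}$ under $(k,w,\infty)\mapsto e_k-w$.
Let $c_{k\ell}$ be the integral of $w_\ell$ against $\mu$ over $\{k\}\times S_k\times\{0\}$.
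Lemma~\ref{lem:profile} turns $D(\bpi)=\int\Psi_{\bpi}\,d\mu$ into~\eqref{eq:main}.

\emph{Symmetry.}
Permuting the components of a tuple permutes the indices of its atoms.
So if $D$ is symmetric, each of the $W!$ permuted copies of $(m^D,m^T,(c_{k\ell}))$ represents $D$, and so does their average.
The averaged measures are invariant.
The averaged coefficients are equal, because permutations act transitively on ordered pairs of distinct indices.
\end{proof}

\section{Proof for Section~\ref{sec:discussion}}\label{app:large}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
The relative entropies of $\bP$ are positive, so its components are distinct.
By the law of large numbers, the state can be guessed from $\bP^{\otimes r}$ with error probability tending to zero as $r\to\infty$.
The matrix inversion in the proof of Lemma~\ref{lem:cost}, applied to this guess and the constant kernels $T_k=\rho_k$, gives an $r$ for which a single kernel maps $\bP^{\otimes r}$ to $\brho$.

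By Lemma~\ref{lem:profile}, $\Psi_{\bP}-\Psi_{\bQ}$ is positive and continuous on the compact set $\Omega$.
Hence $v\Psi_{\bP}\ge(v+1)\Psi_{\bQ}$ for some positive integer $v$.
Apply Proposition~\ref{prop:convert} to $\bP^{\otimes v}$ and $\bQ^{\otimes(v+1)}$ with $\lambda=0$ and $\lambda'=1/(16r)$.
By Lemma~\ref{lem:cost}, the leak can be paid for with at most $n/(2r)+13$ copies of $\brho$.
So for large $n$, a single kernel produces $(v+1)n$ copies of $\bQ$ from at most $(v+\tfrac12)n+13r$ copies of $\bP$.
For large $M$ and $n:=\lceil M/(v+1)\rceil$ we have $(v+\tfrac12)n+13r\le M\le(v+1)n$, and surplus copies can be discarded.
\end{proof}

\end{document}
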